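\documentclass[12pt,abstract]{scrartcl}
\usepackage{amsmath,amsthm}
\usepackage{natbib}
\usepackage{newtxtext,newtxmath}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Nash equilibrium in asymmetric zero-sum oligopoly with two strategic variables and any number of aliens}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{empty}

\begin{abstract}
We study an oligopoly in which each firm sets its price or its output, and payoffs are a zero-sum function of profits. The two kinds of competition are known to be equivalent for two firms and for identical firms, and partly equivalent when one firm, an alien, differs from the rest. We determine when they are equivalent without any symmetry among the firms. The goods are substitutes, and demand comes from a quasi-linear utility function. 1) If an outcome is both a Cournot and a Bertrand equilibrium, all payoffs have zero gradient there, so it satisfies the equilibrium conditions for every choice of strategic variables. 2) With four or more firms and analytic demand, such outcomes exist for a non-negligible set of costs only if demand has a single aggregator, and they are then the outcomes of monopolistic competition. 3) We find all demand systems that give equivalence under the two usual definitions of relative profit. For profit differences, utility must be additive apart from a function of the product of the outputs. For profit shares, demand must satisfy independence of irrelevant alternatives. 4) With logit or CES demand and profit shares, all $2^n$ patterns of competition have the same unique equilibrium with positive profits, however much the firms differ.
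\end{abstract}

\begin{description}
\item[Keywords:] zero-sum game, relative profit, Cournot and Bertrand equilibria, aggregator, two strategic variables
\item[JEL Classification:] C72, D43, L13
\end{description}

\section{Introduction}

We ask when the equilibrium of a zero-sum oligopoly is independent of whether the firms set prices or outputs. When firms maximize absolute profits the choice matters (\cite{sv}). When they maximize relative profits, the Cournot and Bertrand equilibria coincide in a duopoly, even an asymmetric one, and in a symmetric oligopoly.\footnote{See \cite{st14a} and \cite{hst}. \cite{mp} obtain equivalence in a duopoly in which owners choose relative performance contracts for their managers. That an evolutionarily stable equilibrium does not depend on the strategic variable is shown in an article in \textit{The B.E. Journal of Theoretical Economics}, doi:10.1515/bejte-2017-0012.} \cite{st18} call a player who differs from the others an \emph{alien}. They show that a single alien can switch its strategic variable without changing the equilibrium, provided that all other players use a common variable. In their linear example, one alien already separates Cournot from Bertrand, and two aliens destroy the partial equivalence as well.\footnote{See also \cite{st14b}.} This suggests that beyond duopoly the equivalence rests on symmetry among the firms.

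We show that it rests instead on a match between the demand system and the way profits are compared. There are $n$ firms with arbitrary constant marginal costs. Payoffs are given by any smooth zero-sum \emph{rule} under which each firm dislikes the profits of its rivals. Section \ref{main} contains the following results.
\begin{enumerate}
\item If an outcome is both a Cournot and a Bertrand equilibrium, then no firm has a first-order effect on any payoff. Thus two of the $2^n$ patterns of competition can agree in this way only if the first-order conditions of all of them agree (Theorem \ref{t1}).
\item With three firms, every outcome satisfies the first-order conditions of all patterns for some costs and some rule. With four or more firms this holds if and only if demand has a single aggregator. The common outcome is then that of monopolistic competition (Theorem \ref{t2}).
\item Let $n\geq3$. When firms maximize profit differences, the demand systems with this property are exactly those whose utility function is locally $\sum_i v_i(x_i)+F(x_1x_2\cdots x_n)$. When they maximize profit shares, they are exactly those with independence of irrelevant alternatives. For every other analytic demand system, the Cournot and Bertrand games have no common equilibrium for almost all costs (Theorem \ref{t3}).
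\item With logit or CES demand and profit shares, all $2^n$ patterns have the same unique Nash equilibrium with positive profits, for arbitrary costs and qualities (Theorem \ref{t4}).
\end{enumerate}
To our knowledge, no earlier equivalence theorem allows three or more firms with unrestricted cost differences. Section \ref{ex} adds the following examples.
\begin{enumerate}
\item With exactly the payoffs of the oligopoly in \cite{st18}, but a nonlinear demand, all patterns share a Nash equilibrium although every firm is an alien.
\item The same is true with exactly their linear demand, if the firms compare the square roots of their profits and are not too unequal in size.
\item The first main result fails if cross-price effects are not symmetric.
\end{enumerate}

The necessary conditions in Theorems \ref{t1}--\ref{t3} apply to every interior Nash equilibrium, with no concavity of payoffs. The sufficient conditions in those theorems concern first-order conditions, and give Nash equilibria when payoffs are pseudo-concave in own strategies. Theorem \ref{t4} and the examples are proved for global deviations. Unlike \cite{st18}, we use differentiability and the fact that payoffs are built from profits.

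Two ideas come from earlier work. The link between relative payoffs and aggregate-taking behavior in symmetric games is due to \cite{vr} and \cite{aa}, and the existence part of Theorem \ref{t4} adapts their comparison argument. The link between cross-price effects of low rank and aggregators is due to \cite{fl}. We need only the case of rank one, and include a proof.

The next section sets out the model and a lemma on zero-sum rules.

\section{The model and a preliminary lemma}

Let $N=\{1,\dots,n\}$, $n\geq2$, be the set of firms. An \emph{outcome} is an output vector $x$ in an open convex set $X\subset\mathbb{R}^n_{++}$. Prices are $p=\nabla U(x)$, where $U$ is a smooth ($C^\infty$) utility function. We assume
\begin{quote}
the symmetric matrix $B(x)=-\nabla^2U(x)$ is positive definite, and all its entries are positive.
\end{quote}
The second condition says that the goods are substitutes. Firm $i$ has marginal cost $c_i$, margin $m_i=p_i-c_i$ and profit $\pi_i=m_ix_i$. Since only margins matter, we allow any $c\in\mathbb{R}^n$. With $e_i$ the $i$-th unit vector,
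\begin{equation}
\nabla\pi_i=m_ie_i-x_iBe_i.\label{grad}
\end{equation}

A \emph{rule} is a smooth map $\Phi=(\Phi_1,\dots,\Phi_n)$, defined on an open set of profit vectors, such that
\[\sum_i\Phi_i=0,\qquad \theta_{ij}:=\frac{\partial\Phi_i}{\partial\pi_j}<0\quad\text{for } j\neq i.\]
The payoff of Firm $i$ is $u_i=\Phi_i(\pi_1,\dots,\pi_n)$. The main examples are the \emph{difference rule} and the \emph{share rule},\footnote{\cite{st15} compare these two rules in a duopoly.}
\[u_i=\pi_i-\frac{1}{n-1}\sum_{j\neq i}\pi_j,\qquad u_i=\frac{\pi_i}{\sum_j\pi_j}-\frac1n.\]
Applying the difference rule to $\sqrt{\pi_1},\dots,\sqrt{\pi_n}$ gives the \emph{square root rule}. The last two rules are defined for positive profits. Under them we suppose that a firm never gains by a deviation which makes its own profit zero or negative. In the deviations examined below, all profits are positive whenever that of the deviator is.

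A \emph{pattern} is the set $S\subset N$ of firms that set prices; the others set outputs. So $S=\emptyset$ is Cournot and $S=N$ is Bertrand. The map $x\mapsto(p_S,x_{N\setminus S})$ is one-to-one by strict concavity of $U$, and its Jacobian is nonsingular because the principal submatrix $B_{SS}$ is. The points of its open image are the strategy profiles. Let $d_i^S$ be the derivative of $x$ with respect to the strategic variable of Firm $i$. The vectors $d_1^S,\dots,d_n^S$ form a basis of $\mathbb{R}^n$, and $d_i^S$ spans the line
\begin{equation}
\{\xi:\ \xi_j=0\text{ for }j\notin S\cup\{i\},\ \ (B\xi)_j=0\text{ for }j\in S\setminus\{i\}\}.\label{line}
\end{equation}

An outcome is \emph{stationary for $S$} if $\nabla u_i\cdot d_i^S=0$ for all $i$. Every Nash equilibrium of pattern $S$ is stationary for $S$. The converse holds if each payoff is pseudo-concave in the firm's own variable. Firm $k$ is \emph{neutral in $S$} at an outcome if $\nabla u_i\cdot d_k^S=0$ for all $i$. An outcome is \emph{invariant} if it is stationary for all $2^n$ patterns.

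The zero-sum property enters through the following lemma. The identity in its proof is the familiar one for the Dirichlet form of a Markov chain.

\begin{lemma}\label{l1}
Let $\Theta=(\theta_{ij})$ be the Jacobian of a rule at some profit vector.
\begin{enumerate}
\item The kernel of $\Theta$ is spanned by a vector $\lambda$ with positive entries.
\item Let $Q$ be a symmetric positive semidefinite matrix, and let $g_1,\dots,g_n$ be vectors with $\sum_j\theta_{ij}\,g_j^\top Qg_i=0$ for all $i$. Then $Q\sum_j\theta_{ij}g_j=0$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
The columns of $\Theta$ sum to zero. So for small $\varepsilon>0$ the matrix $I-\varepsilon\Theta$ is positive and column stochastic, and the first claim is Perron's theorem.

Put $w_{ij}=-\theta_{ij}\lambda_j>0$ for $j\neq i$, and $\bar g_i=g_i/\lambda_i$. From $\Theta\lambda=0$ and the zero column sums,
\[\sum_{j\neq i}w_{ij}=\theta_{ii}\lambda_i=\sum_{j\neq i}w_{ji}.\]
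Therefore
\[0=\sum_i\frac1{\lambda_i}\sum_j\theta_{ij}\,g_j^\top Qg_i=\frac12\sum_i\sum_{j\neq i}w_{ij}(\bar g_i-\bar g_j)^\top Q(\bar g_i-\bar g_j).\]
Every term on the right is nonnegative, so all $Q\bar g_i$ equal one vector $\zeta$. Then $Q\sum_j\theta_{ij}g_j=(\Theta\lambda)_i\,\zeta=0$.
\end{proof}

Up to scale, $\lambda$ is the only change in profits which leaves all payoffs unchanged to first order. It is $(1,\dots,1)$ for the difference rule, $(\pi_i)_i$ for the share rule and $(\sqrt{\pi_i})_i$ for the square root rule.

\section{The main results}\label{main}

We first compare two patterns, one of which has more price setters than the other.

\begin{theorem}\label{t1}
Fix any costs and any rule. Let $S\subset T\subset N$, and let $x$ be stationary for $S$. The following are equivalent.
\begin{enumerate}
\item[(a)] $x$ is stationary for $T$.
\item[(b)] Every firm in $T\setminus S$ is neutral in $S$ at $x$.
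\item[(c)] $x$ is stationary for every pattern $R$ with $S\subset R\subset T$.
\end{enumerate}
In particular, an outcome is stationary for both Cournot and Bertrand if and only if it is invariant, and if and only if $\nabla u_i=0$ there for all $i$.
\end{theorem}
\begin{proof}
\begin{enumerate}
\item Let $H_S$ be the $n\times n$ matrix with $(B_{SS})^{-1}$ in the rows and columns of $S$ and zeros elsewhere. Consider
\[\xi_i^S=x_ie_i+H_S\nabla\pi_i.\]
Its entries outside $S\cup\{i\}$ vanish. For $j\in S\setminus\{i\}$, (\ref{grad}) gives
\[(B\xi_i^S)_j=x_iB_{ji}+(\nabla\pi_i)_j=0.\]
So $\xi_i^S$ lies on the line (\ref{line}), and $\nabla u_i\cdot\xi_i^S=0$. Under (a) the same holds for $T$. Subtracting, with $Q=H_T-H_S$, we get
\begin{equation}
0=\nabla u_i^\top Q\nabla\pi_i=\sum_j\theta_{ij}\nabla\pi_j^\top Q\nabla\pi_i\quad\text{for all }i.\label{orth}
\end{equation}

\item We have $H_TB\xi=\xi$ for every $\xi$ supported on $T$, and likewise for $S$. Hence $H_TBH_T=H_T$ and $H_SBH_S=H_TBH_S=H_S$. By symmetry of $B$, also $H_SBH_T=H_S$. Thus $Q=QBQ$, and $Q$ is symmetric and positive semidefinite. Lemma \ref{l1} and (\ref{orth}) give $Q\nabla u_i=0$ for all $i$.

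Let $k\in T\setminus S$. The vector $d_k^S$ is supported on $T$, and $Bd_k^S$ vanishes on $S$. So $QBd_k^S=d_k^S$, and
\[\nabla u_i\cdot d_k^S=(Q\nabla u_i)\cdot Bd_k^S=0.\]
Thus (a) implies (b).

\item Assume (b), and let $S\subset R\subset T$. The firms outside $T\setminus S$ use the same variables in $R$ as in $S$. So $d_i^R$ is a linear combination of $d_i^S$ and the $d_k^S$, $k\in T\setminus S$. Each of these is orthogonal to $\nabla u_i$. Thus (b) implies (c), and clearly (c) implies (a). For the last statement take $S=\emptyset$ and $T=N$, and note that $d_k^\emptyset=e_k$.
\end{enumerate}
\end{proof}

The proof works for any smooth function $\pi_i(x_i,p_i)$ of the firm's own two variables: its partial derivatives replace $m_i$ and $x_i$. Theorem \ref{t1} also explains the earlier results. If $n=2$, then $u_1=-u_2$, so both firms are neutral and every stationary outcome is invariant. If all firms but one are identical and act alike, a move of the alien affects them equally. The sum of these effects is zero by the first-order condition of the alien, so the alien is neutral.

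From now on $n\geq3$. For each $i$ fix two distinct indices $j,k\neq i$, and define the following smooth functions on $X$:
\[\beta_i=\sqrt{\frac{B_{ij}B_{ik}}{B_{jk}}},\qquad \delta_i=B_{ii}-\beta_i^2,\qquad \hat c_i=p_i-\delta_ix_i,\qquad \hat\pi_i=\delta_ix_i^2.\]
If $B_{ij}=b_ib_j$ for all $i\neq j$ and some positive vector $b$, then necessarily $b=\beta$.

\begin{lemma}\label{l2}
An outcome $x$ is invariant if and only if the following conditions hold at $x$.
\begin{enumerate}
\item[(i)] $B_{ij}=\beta_i\beta_j$ for all $i\neq j$.
\item[(ii)] $c=\hat c(x)$.
\item[(iii)] $\lambda$ is proportional to $(\beta_1x_1,\dots,\beta_nx_n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Theorem \ref{t1} and Lemma \ref{l1}, $x$ is invariant if and only if
\begin{equation}
\nabla\pi_i=-\lambda_i\zeta\quad\text{for all $i$ and some vector $\zeta$}.\label{prop}
\end{equation}
Suppose this holds. By (\ref{grad}), $B_{ij}=(\lambda_i/x_i)\zeta_j$ for $j\neq i$. Since $B$ is symmetric with positive entries, $\zeta_j=\kappa\lambda_j/x_j$ for one constant $\kappa>0$. So $B_{ij}=b_ib_j$ with $b_i=\sqrt\kappa\,\lambda_i/x_i$, which gives (i) and (iii). The $i$-th entry of (\ref{prop}) is $m_i-x_iB_{ii}=-x_i\beta_i^2$, which is (ii). Conversely, (i) and (ii) give $\nabla\pi_i=-\beta_ix_i\,\beta$, and with (iii) this is (\ref{prop}).
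\end{proof}

We say that demand has a \emph{single aggregator} if near each point of $X$ there are smooth functions $A$ and $P_i$ such that
\[p_i=P_i(x_i,A(x))\quad\text{for all }i.\]
Under \emph{monopolistic competition} each firm maximizes its absolute profit and treats $A$ as fixed. The first-order conditions are
\begin{equation}
p_i-c_i=-x_i\frac{\partial P_i}{\partial x_i}(x_i,A),\quad i\in N.\label{mc}
\end{equation}

\begin{theorem}\label{t2}
\begin{enumerate}
\item If $n=3$, every outcome is invariant for some costs and some rule. If $n\geq4$, this is true if and only if demand has a single aggregator.
\item Let demand have a single aggregator, and fix the costs. An outcome is invariant for some rule if and only if it satisfies (\ref{mc}).
\item Let $n=3$, or let demand have a single aggregator. If the Jacobians of $\hat c$ and $\hat\pi$ are nonsingular at $x^0$, then one rule, defined near $\hat\pi(x^0)$, yields an invariant outcome for every cost vector near $\hat c(x^0)$.
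\item Let $n\geq4$, let $U$ be real analytic, and suppose that demand does not have a single aggregator. Then for Lebesgue almost every cost vector there is no rule under which the Cournot and Bertrand games have a common equilibrium outcome.
\end{enumerate}
\end{theorem}
\begin{proof}
\begin{enumerate}
\item Let $Z\subset X$ be the set on which (i) of Lemma \ref{l2} holds. For a positive vector $\ell$, the linear rule
\begin{equation}
\Phi_i(\pi)=\frac{\pi_i}{\ell_i}-\frac1{n-1}\sum_{j\neq i}\frac{\pi_j}{\ell_j}\label{lin}
\end{equation}
has $\lambda=\ell$. Take $\ell_i=\beta_ix_i$. By Lemma \ref{l2}, $x$ is invariant for some rule if and only if $x\in Z$ and $c=\hat c(x)$. If $n=3$, then $Z=X$ by the definition of $\beta$.

\item Suppose that demand has a single aggregator. Write $a_i=-\partial P_i/\partial A$ and $A_j=\partial A/\partial x_j$. Then $B_{ij}=a_iA_j$ for $j\neq i$. Using the symmetry of $B$,
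\[\beta_i^2=\frac{B_{ij}B_{ki}}{B_{kj}}=a_iA_i,\qquad \beta_i^2\beta_j^2=B_{ij}B_{ji}=B_{ij}^2.\]
So $Z=X$. Also $B_{ii}=-\partial P_i/\partial x_i+a_iA_i$, so $\delta_i=-\partial P_i/\partial x_i$. Thus $c=\hat c(x)$ is the same as (\ref{mc}). This proves part 2.

\item Suppose that $Z=X$ and $n\geq4$. Put $\omega=\sum_j\beta_j\,\dd x_j$. Then
\begin{equation}
-\dd p_i=\delta_i\,\dd x_i+\beta_i\,\omega.\label{dp}
\end{equation}
Take the exterior derivative of (\ref{dp}) and multiply by $\omega\wedge\dd x_i$. We obtain $\beta_i\,\dd\omega\wedge\omega\wedge\dd x_i=0$ for every $i$. A nonzero three-form in four or more variables cannot have zero product with every $\dd x_i$. Hence $\dd\omega\wedge\omega=0$. Frobenius' theorem states that a nowhere vanishing one-form with this property is locally $\mu\,\dd A$ for smooth functions $\mu\neq0$ and $A$. As all $\beta_j$ are positive, $\dd x_i$ and $\dd A$ are independent, so $x_i$ and $A$ belong to a local coordinate system. By (\ref{dp}), $p_i$ depends only on these two coordinates. This completes part 1.

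\item For part 3, define a positive vector field $\ell$ near $\pi^0=\hat\pi(x^0)$ by $\ell_i(\hat\pi(x))=\beta_i(x)x_i$. Let $r(\pi)$ be the point where the integral curve of $\ell$ through $\pi$ meets the hyperplane $\sum_i\pi_i=\sum_i\pi_i^0$. The field is transversal to the hyperplane, so $r$ is smooth near $\pi^0$. We have $Dr\,\ell=0$, and $Dr(\pi^0)$ is the projection along $\ell(\pi^0)$.

Let $\Theta^0$ be the matrix of (\ref{lin}) with weights $\ell(\pi^0)$, and put $\Phi(\pi)=\Theta^0r(\pi)$. Then $\sum_i\Phi_i=0$ and $D\Phi(\pi^0)=\Theta^0$, so $\Phi$ is a rule near $\pi^0$. Also $D\Phi\,\ell=0$. Each $c$ near $\hat c(x^0)$ equals $\hat c(x)$ for some $x$ near $x^0$. The profits at that outcome are $\hat\pi(x)$, so it is invariant by Lemma \ref{l2}.

\item In part 4 we have $Z\neq X$ by step 3. So $Z$ lies in the zero set of an analytic function $B_{ij}-\beta_i\beta_j$ which is not identically zero on the connected open set $X$. Such a set has measure zero (\cite{mit}), and so does its image under the smooth map $\hat c$. By Theorem \ref{t1} and step 1, a common equilibrium outcome requires $c\in\hat c(Z)$.
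\end{enumerate}
\end{proof}

We now fix the rule and find all demand systems that match it. Demand satisfies \emph{independence of irrelevant alternatives} (IIA) if, with outputs regarded as functions of prices, $\partial(x_i/x_j)/\partial p_k=0$ for all distinct $i,j,k$.\footnote{On oligopoly with such demand systems and absolute profit maximization, see \cite{ns}.}

\begin{theorem}\label{t3}
\begin{enumerate}
\item Under the difference rule, every outcome is invariant for some costs if and only if near each point of $X$ there are functions $v_i$ and $F$ such that
\begin{equation}
U(x)=\sum_iv_i(x_i)+F(x_1x_2\cdots x_n).\label{product}
\end{equation}
\item Under the share rule, every outcome is invariant for some costs if and only if demand satisfies IIA.
\end{enumerate}
In either case, if $U$ is real analytic and violates the stated condition, then for almost every cost vector the Cournot and Bertrand games have no common equilibrium outcome. (Under the share rule this refers to outcomes with positive profits.)
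\end{theorem}
\begin{proof}
\begin{enumerate}
\item For the difference rule $\lambda=(1,\dots,1)$. By Lemma \ref{l2}, $x$ is invariant for some costs if and only if
\begin{equation}
x_ix_jB_{ij}\ \text{ has the same value for all pairs }i\neq j.\label{z1}
\end{equation}
Put $y_i=\log x_i$ and $V(y)=U(x)$, and let subscripts on $V$ denote partial derivatives. For $i\neq j$ we have $V_{ij}=-x_ix_jB_{ij}$. So (\ref{product}) implies (\ref{z1}).

Conversely, suppose that all $V_{ij}$, $i\neq j$, equal one function $W$. For distinct $i,j,k$,
\[\frac{\partial W}{\partial y_i}=V_{ijk}=\frac{\partial W}{\partial y_j}.\]
So locally $W=\phi''(y_1+\dots+y_n)$ for some function $\phi$. All mixed second derivatives of $V-\phi(y_1+\dots+y_n)$ vanish, so on a small box it is a sum of functions of one variable. This is (\ref{product}).

\item For the share rule $\lambda_i=\pi_i$. By (\ref{prop}), $x$ is invariant if and only if all profits are positive and all $\log\pi_i$ have the same derivative. Use prices as coordinates, and put $E=B^{-1}=-\partial x/\partial p$. Then $\partial\log\pi_i/\partial p_k=-E_{ik}/x_i$ for $i\neq k$, and $\partial\log\pi_k/\partial p_k=1/m_k-E_{kk}/x_k$. So the derivatives agree if and only if, for each $k$,
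\begin{gather}
E_{ik}/x_i\ \text{ has the same value for all }i\neq k,\label{z2}\\
1/m_k=E_{kk}/x_k-E_{ik}/x_i\quad(i\neq k).\label{mk}
\end{gather}
Condition (\ref{z2}) is IIA at $x$. Suppose it holds. By symmetry of $E$, there is a number $\gamma$ with $E_{ik}=\gamma x_ix_k$ for all $i\neq k$. If $\gamma\geq0$, then $(BE)_{12}\geq B_{12}E_{22}>0$, which contradicts $BE=I$. So $\gamma<0$, and (\ref{mk}) defines positive margins. With $c=p-m$ the outcome is invariant.

\item Conditions (\ref{z1}) and (\ref{z2}) are analytic equations in $x$ when $U$ is analytic. If one of them fails somewhere, its solution set has measure zero. A common equilibrium outcome under the corresponding rule lies in that set and has $c=\hat c(x)$. The last step of the proof of Theorem \ref{t2} now applies.
\end{enumerate}
\end{proof}

The two standard demand systems with IIA are the following.
\begin{description}
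\item[Logit.] $U=\sum_ia_ix_i-\sum_{i=0}^nx_i\log x_i$, where $x_0=1-\sum_{i\in N}x_i>0$. The qualities $a_i$ and the costs are arbitrary. Put $p_i^*=c_i+1$.
\item[CES.] $U=A^{\alpha/\rho}/\alpha$ on $\mathbb{R}^n_{++}$, where $A=\sum_ia_ix_i^\rho$ and $0<\alpha<\rho<1$. We also allow $\alpha=0$, with $U=(\log A)/\rho$. The qualities $a_i$ and the costs are arbitrary positive numbers. Put $p_i^*=c_i/\rho$.
\end{description}
For these systems the equivalence is global.

\begin{theorem}\label{t4}
Let demand be logit or CES, and let payoffs be given by the share rule. In each of the $2^n$ patterns there is exactly one Nash equilibrium with positive profits, and its prices are $p^*$.
\end{theorem}
\begin{proof}
\begin{enumerate}
\item In both cases $x_i=h_i(p_i)G(x)$, where $G>0$ and all partial derivatives of $G$ are negative. For logit, $h_i=e^{a_i-p_i}$ and $G=x_0$. For CES, $h_i=(a_i/p_i)^\sigma$ and $G=A^{-\sigma(1-\alpha/\rho)}$ with $\sigma=1/(1-\rho)$. Substituting $x_i=h_i(p_i^*)G$ in the formula for $G$ gives an equation with a unique positive solution. So there is an outcome $x^*$ with prices $p^*$. For any outcome $x$ put
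\[t=\frac{G(x)}{G(x^*)},\qquad y_i=\frac{h_i(p_i)}{h_i(p_i^*)}.\]
Then
\[\frac{x_i}{x_i^*}=ty_i,\qquad\frac{\pi_i}{\pi_i^*}=t\,\psi(y_i),\]
where $\psi(y)=y(1-\log y)$ for logit, and $\psi(y)=(y^\rho-\rho y)/(1-\rho)$ for CES. The function $\psi$ is the same for all firms. Its derivative is positive for $y<1$ and negative for $y>1$.

\item Let Firm $i$ deviate from $x^*$. A rival $j$ has $y_j=1$ if it sets its price, and $y_j=1/t$ if it sets its output. If $t=1$, no rival's output changes, and monotonicity of $G$ gives $x=x^*$. If $t<1$, no rival's output rises. Since $G$ has fallen, $x_i>x_i^*$, and so $y_i>1/t\geq y_j\geq1$. If $t>1$, we get $y_i<1/t\leq y_j\leq1$ in the same way.

Hence $\psi(y_i)<\psi(y_j)$ for all $j\neq i$. If $\pi_i>0$, all profits are therefore positive and $\pi_j/\pi_i>\pi_j^*/\pi_i^*$. The share of Firm $i$ falls, so $x^*$ is a Nash equilibrium.

\item Let $x$ be stationary for $S$ with positive profits. Put $\kappa_j=-\partial\log G/\partial\log x_j>0$ and $\varepsilon_j=y_j\psi'(y_j)/\psi(y_j)$. Along $d_i^S$, a rival has $\dd\log x_j=\dd\log t$ if it sets its price, and $\dd\log x_j=0$ otherwise. Thus
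\[\dd\log t=-\eta_i\,\dd\log x_i,\qquad\eta_i=\frac{\kappa_i}{1+\sum_{j\in S\setminus\{i\}}\kappa_j}>0.\]
Since $d_i^S\neq0$, we have $\dd\log x_i\neq0$, and we scale it to 1. Then $\dd\log y_i=1+\eta_i$. For a rival, $\dd\log y_j$ is $0$ if $j\in S$ and $\eta_i$ otherwise. The first-order condition $\sum_{j\neq i}\pi_j(\dd\log\pi_i-\dd\log\pi_j)=0$ becomes
\[(1+\eta_i)\,\varepsilon_i\sum_{j\neq i}\pi_j=\eta_i\sum_{j\notin S\cup\{i\}}\pi_j\varepsilon_j.\]
Choose $i$ with the largest $|\varepsilon_i|$. Then $(1+\eta_i)|\varepsilon_i|\leq\eta_i|\varepsilon_i|$, so all $\varepsilon_j$ vanish. This means that $y_j=1$ for all $j$, that is, $p=p^*$.
\end{enumerate}
\end{proof}

\section{Various examples}\label{ex}

\subsection*{The difference rule with any number of aliens}

Let $z=x_1x_2\cdots x_n$, and on $\mathbb{R}^n_{++}$ let
\[U=\sum_i\Big(ax_i-\frac{x_i^2}2\Big)-\log\Big(1+\frac1z\Big).\]
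The last term is a concave increasing function of $\sum_i\log x_i$, so $B$ is positive definite. The inverse demand functions are
\[p_i=a-x_i+\frac K{x_i},\qquad K=\frac1{1+z},\]
and the goods are substitutes.

\begin{proposition}
Under the difference rule, if $c_i\leq a-2$ for all $i$, the outputs $x_i^*=(a-c_i)/2$ are a Nash equilibrium outcome in every pattern.
\end{proposition}
\begin{proof}
Put $\Delta_j=x_j-x_j^*$. Then $\pi_j=(x_j^*)^2-\Delta_j^2+K$, and
\[u_i(x)-u_i(x^*)=-\Delta_i^2+\frac1{n-1}\sum_{j\neq i}\Delta_j^2.\]
Let Firm $i$ deviate. It suffices to show $|\Delta_j|\leq|\Delta_i|$ for each rival. An output setter has $\Delta_j=0$. For a price setter, $p_j=p_j^*$ is equivalent to
\[\Delta_j\Big(x_j^*+\frac K{x_j}\Big)=K-K^*.\]
As $x_j^*\geq1$, we get $|\Delta_j|\leq|K-K^*|$. Also the sign of $\Delta_j$ is opposite to that of $z-z^*$, so $z/z^*$ lies between 1 and $x_i/x_i^*$. Therefore
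\[|\Delta_j|\leq|K-K^*|\leq\Big|\frac z{z^*}-1\Big|\leq\frac{|\Delta_i|}{x_i^*}\leq|\Delta_i|.\qedhere\]
\end{proof}

\subsection*{Linear demand}

Take the demand system of \cite{st18},
\[p_i=a-x_i-b\sum_{j\neq i}x_j,\qquad0<b<1.\]
Here $\beta_i=\sqrt b$ and $\delta_i=\delta:=1-b$. By Lemma \ref{l2}, the only candidate for an invariant outcome is
\[x_i^*=\frac{a-c_i-bY^*}{2\delta},\qquad Y^*=\sum_jx_j^*=\frac{\sum_j(a-c_j)}{2\delta+nb}.\]
Suppose that these outputs are positive. The profits are $\pi_i^*=\delta(x_i^*)^2$, and $x^*$ is invariant exactly when $\lambda$ is proportional to $x^*$. Under the difference rule this requires all costs to be equal, which explains the known non-equivalence. Under the square root rule it holds for all costs.

\begin{proposition}
Under the square root rule, if $\min_jx_j^*\geq b\max_jx_j^*>0$, then $x^*$ is a Nash equilibrium outcome in every pattern.
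\end{proposition}
\begin{proof}
Let Firm $i$ deviate, and put $\tau=-b(\sum_jx_j-Y^*)/\delta$. Every margin is $m_j=\delta(2x_j^*-x_j+\tau)$. A rival has $x_j=x_j^*$ if it sets its output, and $x_j=x_j^*+\tau$ if it sets its price. In both cases $\pi_j=\delta x_j^*(x_j^*+\tau)$.

Let $k$ rivals set prices, and put $r=k+1/b>1$. Summing the changes in outputs gives
\[x_i=x_i^*-(r-1)\tau,\qquad m_i=\delta(x_i^*+r\tau).\]
Put $q=x_i^*/r$, so that $q\leq bx_i^*\leq x_j^*$. If $\pi_i>0$, then $\tau>-q$, and all profits are positive. From $2\sqrt{vw}=v+w-(\sqrt v-\sqrt w)^2$ we obtain
\begin{align*}
\frac2{\sqrt\delta}\big(\sqrt{\pi_i}-\sqrt{\pi_i^*}\big)&=\tau-\Big(\sqrt{x_i^*+r\tau}-\sqrt{x_i^*-(r-1)\tau}\Big)^2,\\
\frac2{\sqrt\delta}\big(\sqrt{\pi_j}-\sqrt{\pi_j^*}\big)&=\tau-\Big(\sqrt{x_j^*+\tau}-\sqrt{x_j^*}\Big)^2.
\end{align*}
The number $x_i^*$ lies between $x_i^*+r\tau$ and $x_i^*-(r-1)\tau$. So the square in the first line is at least $r(\sqrt{q+\tau}-\sqrt q)^2$. This is at least the square in the second line, because $r>1$ and $|\sqrt{q+\tau}-\sqrt q|$ is nonincreasing in $q$. Hence $u_i$ does not rise.
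\end{proof}

The hypothesis holds on an open set of cost vectors which contains all symmetric ones with $c_i<a$.

If the rule may depend on the costs, no bound on sizes is needed. Take any linear demand system satisfying (i) of Lemma \ref{l2}; this includes every linear triopoly in our model. Let $x$ be an outcome with $\hat c(x)=c$, and use the rule (\ref{lin}) with $\ell_i=\beta_ix_i$. Along a deviation $\xi=d_i^S$, each rival keeps its price or its output fixed, so its profit is affine. The second derivative of $\pi_i$ is $-2\xi_i(B\xi)_i=-2\xi^\top B\xi<0$. Thus the invariant outcome $x$ is a Nash equilibrium in every pattern.

\subsection*{The role of the assumptions}

First, equivalence does not survive a weaker concern for relative profit. Let $u_i=\pi_i-\frac\alpha{n-1}\sum_{j\neq i}\pi_j$ with $0\leq\alpha<1$. At a common Cournot and Bertrand outcome, (\ref{orth}) still holds with $Q=B^{-1}$. Now $\Theta$ is symmetric and positive definite, so summing (\ref{orth}) over $i$ gives $\nabla\pi_i=0$ for all $i$. This contradicts $B_{ij}>0$.

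Second, Theorem \ref{t1} needs the symmetry of $B$. Consider four firms with a common cost $c<a$, the difference rule, and
\[p_i=a-3x_i-2x_{i+1}-x_{i+2}-x_{i+3},\]
with indices taken modulo 4. Then $B$ is the circulant matrix with first row $(3,2,1,1)$, and $B^{-1}$ is circulant with first row $(17,-11,3,-4)/35$. At a common output $\bar x$ and margin $m$, the Cournot and Bertrand first-order conditions are
\[m-3\bar x+\frac43\bar x=0,\qquad\bar x-\frac{17}{35}m-\frac13\cdot\frac{12}{35}m=0.\]
Both say $m=5\bar x/3$, and payoffs are strictly concave in own strategies. So $\bar x=3(a-c)/26$ is an equilibrium of both games. However, $\partial u_i/\partial x_{i+1}=-8\bar x/9$. If Firm $i+1$ alone sets its price, Firm $i$ deviates along $e_i-e_{i+1}/3$, and its payoff has derivative $8\bar x/27\neq0$. The outcome is not an equilibrium of that pattern.

\section{Concluding Remarks}

In a zero-sum oligopoly, the Cournot and Bertrand conditions hold together exactly when every small change in outputs moves profits only in the direction that the rule ignores. Symmetry among the firms is one way to bring this about, but the number of aliens is no obstacle in itself. With four or more firms, equivalence for a non-negligible set of costs requires, for analytic demand, a single aggregator and a rule that matches it. Profit differences match utility of the product form, profit shares match IIA, and square roots match the symmetric linear system. We have not classified coincidences between two patterns neither of which contains the other, or demand systems with asymmetric cross-price effects.

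\end{document}
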